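# A SHORT PROOF OF THE ORACLE INEQUALITY FOR LAGUERRE DECONVOLUTION OF LINEAR FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z=X+Y$, where $X$ and $Y$ are independent and nonnegative, with densities $f$ (unknown) and $g$ (known). For square integrable $f$, $g$ and $\psi$, Mabon (2016) proved an oracle inequality for a Laguerre projection estimator of $\langle\psi,f\rangle$. Its dimension is selected by a Goldenshluger-Lepski rule whose penalty involves the supremum of the density of $Z$. We give a short proof of this theorem, for the same estimator and under the same assumptions. The probabilistic part reduces to one exponential moment for each estimator, so that no deviation inequality and no integration of tails are needed. The proof gives the leading constant $7$ for every penalty constant $\kappa\ge180$.

**Keywords.** Deconvolution. Linear functionals. Laguerre basis. Goldenshluger-Lepski method. Oracle inequality.

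**AMS Subject Classification 2020:** Primary 62G05; secondary 62G07.

## 1. Introduction

A duration is often recorded only after a random delay has been added to it. This leads to the model

$$Z_i=X_i+Y_i,\qquad i=1,\dots,n,\tag{1}$$

where $(X_i)$ and $(Y_i)$ are two independent i.i.d. samples of nonnegative variables. The density $f$ of $X_1$ is unknown, the density $g$ of $Y_1$ is known, and $h=f\star g$ is the density of $Z_1$. Given a function $\psi$, one wants to recover $\vartheta=\langle\psi,f\rangle$ from the $Z_i$'s alone.

Adaptive estimation of linear functionals by model selection is studied by Laurent et al. (2008) in the Gaussian setting. For deconvolution on the whole line, see Butucea and Comte (2009) and Pensky (2017); for multiplicative errors, see Brenner Miguel et al. (2021) and Johannes and Siebel (2026). In Model (1), Mabon (2016) builds on the Laguerre estimators of Mabon (2014) and selects their dimension following Goldenshluger and Lepski (2011). The main result of that work, its Theorem 3.1, is the oracle inequality which we prove again here.

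Proofs of such inequalities have a deterministic part and a probabilistic part. Short versions of the first are known. Johannes and Schenk (2012, Lemma 3.2) bound the loss by a bias, a penalty and a single random remainder. Lacour and Massart (2016, Section 6.1) compare the selected estimator directly with a fixed one, and use unequal weights to separate bias and noise. Our deterministic step combines these two arguments, and only the choice of weights is ours.

Most of the work usually lies in the second part. Mabon (2016) applies Bernstein's inequality at every deviation level, splits the exponential branch with an auxiliary parameter, and integrates both branches. Breunig and Johannes (2016) also rely on Bernstein's inequality, for functionals in instrumental regression. For kernel density estimators, Lacour and Massart (2016) obtain a favourable event from a concentration inequality and bound the risk separately on its complement.

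The contribution of this paper is to show that, for Mabon's theorem, no tail probability has to be estimated. The definition of the model collection directly gives $\mathbb E[n^{|T|}]\le2n$ for each normalized stochastic error $T$. The numerical inequality $T^2\le9+9n^{|T|-3}$ then produces the remainder of order $1/n$. Controlling a maximum by a sum of exponential moments is a classical device, see Boucheron et al. (2013, Section 2.5) or the proof of Lemma 2.1 in Mitchell and van de Geer (2008). Our bound on the exponential moment is the usual opening step of Bernstein-type arguments, and the point is that one can stop there.

The estimators are described in Section 2, and the theorem is stated and discussed in Section 3. Section 4 records its pointwise version. The proofs are in Section 5, with two numerical inequalities in Appendix A. They use no result of the statistical papers cited above.

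## 2. Statistical model and estimation procedure

**2.1. Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathbb L^2(\mathbb R^+)$, $\|\cdot\|_\infty$ for the supremum norm, $\|\cdot\|_2$ for the Euclidean norm and ${}^t\vec u$ for the transpose of $\vec u$. The symbols $\vee$ and $\wedge$ stand for maximum and minimum, and $\{x\}_+=x\vee0$. Throughout, $n\ge2$ and $f,g\in\mathbb L^2(\mathbb R^+)$. We put

$$H=\|h\|_\infty\vee1,$$

which is finite because $\|h\|_\infty\le\|f\|\,\|g\|$.

**2.2. Laguerre basis.** Let $L_k$ be the Laguerre polynomial of degree $k$. The functions $\varphi_k(x)=\sqrt2L_k(2x)e^{-x}$, $k\ge0$, form an orthonormal basis of $\mathbb L^2(\mathbb R^+)$. For $x\ge0$ and $|t|<1$, they satisfy

$$|\varphi_k(x)|\le\sqrt2,\qquad \Phi(x,t):=\sum_{k\ge0}\varphi_k(x)t^k=\frac{\sqrt2}{1-t}\exp\Big(-x\,\frac{1+t}{1-t}\Big),\tag{2}$$

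see formulas 22.14.12 and 22.9.15 in Abramowitz and Stegun (1964). For $p\in\mathbb L^2(\mathbb R^+)$ we set $a_k(p)=\langle p,\varphi_k\rangle$ and $\vec p_m={}^t(a_0(p),\dots,a_{m-1}(p))$. We also write $\vec\varphi_m(x)={}^t(\varphi_0(x),\dots,\varphi_{m-1}(x))$. By convention, $\varphi_k=0$ and $a_k(p)=0$ for $k<0$.

**2.3. Projection estimator of the linear functional.** Let $\mathbf G_m$ be the matrix with entries

$$[\mathbf G_m]_{i,j}=2^{-1/2}\big(a_{i-j}(g)-a_{i-j-1}(g)\big),\qquad0\le i,j\le m-1.$$

It is lower triangular with diagonal entries $\mathbb E[e^{-Y_1}]>0$, hence invertible. For $\psi\in\mathbb L^2(\mathbb R^+)$, Mabon's estimator of $\vartheta_m={}^t\vec\psi_m\vec f_m$ is

$$\hat\vartheta_m=\frac1n\sum_{i=1}^n\omega_m(Z_i),\qquad\text{where}\quad\omega_m(x)={}^t\vec\psi_m\mathbf G_m^{-1}\vec\varphi_m(x).\tag{3}$$

Orthonormality, the bound in (2) and the Cauchy-Schwarz inequality give

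$$\|\omega_m\|=\|{}^t\vec\psi_m\mathbf G_m^{-1}\|_2,\qquad\|\omega_m\|_\infty^2\le2m\|\omega_m\|^2.\tag{4}$$

The next property goes back to Mabon (2014). We prove it in Section 5.1 to keep the paper self-contained.

**Proposition 2.1.** *For all $m\ge1$, $\mathbb E[\hat\vartheta_m]=\vartheta_m$.*

## 3. Model selection and adaptive estimation

The dimension is chosen in the collection

$$\textbf{(A)}\qquad\mathcal M=\Big\{m\in\{1,\dots,n\}:\ m\le n/\log n\ \text{ and }\ \max_{1\le k\le m}\|{}^t\vec\psi_k\mathbf G_k^{-1}\|_2^2\le n\Big\},$$

which must be nonempty for the procedure to be defined. For $\kappa>0$ and $m\in\mathcal M$, let

$$V(m)=\kappa H\max_{1\le k\le m}\|{}^t\vec\psi_k\mathbf G_k^{-1}\|_2^2\,\frac{\log n}n,\qquad A(m)=\max_{k\in\mathcal M}\Big\{(\hat\vartheta_k-\hat\vartheta_{k\wedge m})^2-V(k)\Big\}_+,$$

and, with any measurable rule for ties,

$$\widehat m=\operatorname*{argmin}_{m\in\mathcal M}\{A(m)+V(m)\}.\tag{5}$$

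Writing $\vartheta_\infty=\vartheta$, we measure the squared bias by

$$B(m)=\sup_{\substack{k>m\\k\in\mathbb N\cup\{+\infty\}}}(\vartheta_k-\vartheta_m)^2.$$

**Theorem 3.1.** *Let $f,g,\psi\in\mathbb L^2(\mathbb R^+)$ and $n\ge2$, and let the collection $\mathcal M$ in **(A)** be nonempty. For every $\kappa\ge180$, the estimator given by (3) and (5) satisfies*

$$\mathbb E\big[(\vartheta-\hat\vartheta_{\widehat m})^2\big]\le7\inf_{m\in\mathcal M}\{B(m)+V(m)\}+\frac{1584\,(\|h\|_\infty\vee1)}n.\tag{6}$$

This is Theorem 3.1 of Mabon (2016), with $C^{ad}=7$, $\kappa_0=180$ and an explicit remainder. It includes the values $C^{ad}=7$ and $\kappa_0=384$ announced there after the statement.

The penalty contains the true value of $\|h\|_\infty$, as in the original theorem. The variants in which this quantity is estimated (Corollary 3.2 and Theorem 4.3 of that paper) are separate statements, which we do not treat.

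## 4. Particular case of pointwise estimation

Square integrability of $\psi$ serves only to define the numbers $a_k(\psi)$ and $\vartheta$. We may therefore fix $x_0\ge0$ and a finite-valued version of $f$, and take $a_k(\psi)=\varphi_k(x_0)$ and $\vartheta=f(x_0)$. Then $\vartheta_m$ becomes $f_m(x_0)=\sum_{k<m}a_k(f)\varphi_k(x_0)$, and we write $\hat f_m(x_0)$ for $\hat\vartheta_m$. The proofs below apply without change and give the following result.

**Corollary 4.1.** *Let $f,g\in\mathbb L^2(\mathbb R^+)$, $n\ge2$ and $\kappa\ge180$. Define $\mathcal M$, $V$ and $\widehat m$ with $\vec\varphi_k(x_0)$ in place of $\vec\psi_k$, and suppose that $\mathcal M$ is nonempty. Then, with $f_\infty=f$,*

$$\mathbb E\big[(f(x_0)-\hat f_{\widehat m}(x_0))^2\big]\le7\inf_{m\in\mathcal M}\Big\{\sup_{m<k\le\infty}(f_k(x_0)-f_m(x_0))^2+V(m)\Big\}+\frac{1584H}n.$$

## 5. Proofs

**5.1. Proof of Proposition 2.1.** By (2), $\Phi(x+y,t)=2^{-1/2}(1-t)\Phi(y,t)\Phi(x,t)$. Comparing the coefficients of $t^i$, we get

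$$\varphi_i(x+y)=2^{-1/2}\sum_{j=0}^i\big(\varphi_{i-j}(y)-\varphi_{i-j-1}(y)\big)\varphi_j(x).$$

Since $X_1$ and $Y_1$ are independent, it follows that $\mathbb E[\vec\varphi_m(Z_1)]=\mathbf G_m\vec f_m$. Hence $\mathbb E[\omega_m(Z_1)]={}^t\vec\psi_m\vec f_m=\vartheta_m$. $\square$

**5.2. Proof of Theorem 3.1.** Put $\xi_k=\hat\vartheta_k-\vartheta_k$. The following proposition, proved just below, is the whole probabilistic part of the argument.

**Proposition 5.1.** *There is a random variable $R\ge0$ with $\mathbb E[R]\le18H/n$ such that*

$$\xi_k^2\le\frac9\kappa V(k)+R\qquad\text{for all }k\in\mathcal M.$$

As $\kappa\ge180$, we thus have $\xi_k^2\le V(k)/20+R$ on $\mathcal M$. We shall use twice the Cauchy-Schwarz inequality in the form

$$(x+y+z)^2\le px^2+qy^2+rz^2,\qquad p,q,r>0,\quad\frac1p+\frac1q+\frac1r=1.\tag{7}$$

Fix $m\in\mathcal M$. For $k>m$ in $\mathcal M$, Inequality (7) and $V(m)\le V(k)$ give

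$$(\hat\vartheta_k-\hat\vartheta_m)^2\le\tfrac54(\vartheta_k-\vartheta_m)^2+10\xi_k^2+10\xi_m^2\le\tfrac54B(m)+V(k)+20R.$$

The indices $k\le m$ contribute zero to $A(m)$, so $A(m)\le\frac54B(m)+20R$. By the definition of $A$, the nonnegativity of $A$ and $V$, and (5),

$$(\hat\vartheta_{\widehat m}-\hat\vartheta_m)^2\le A(m\wedge\widehat m)+V(m\vee\widehat m)\le2\big(A(m)+V(m)\big)\le\tfrac52B(m)+2V(m)+40R.$$

A second application of (7) yields

$$(\hat\vartheta_{\widehat m}-\vartheta)^2\le\tfrac85(\hat\vartheta_{\widehat m}-\hat\vartheta_m)^2+3(\vartheta_m-\vartheta)^2+24\xi_m^2\le7B(m)+\tfrac{22}5V(m)+88R.$$

We take expectations and minimize over $m$. Since $88\times18=1584$, this gives (6). $\square$

*Proof of Proposition 5.1.* Indices with $\omega_k=0$ have $\xi_k=0$, and we omit them throughout. For the other $k\in\mathcal M$, let

$$s_k=\|\omega_k\|\sqrt{H\log n/n}.$$

Then $s_k^2\le V(k)/\kappa$. Moreover $\sum_{k\in\mathcal M}s_k^2\le Hn$, because by **(A)** there are at most $n/\log n$ terms, each at most $H\log n$.

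Fix $k$ and a sign, and set $U=\pm\,\omega_k(Z_1)\log n/(ns_k)$. From (4), **(A)** and $H\ge1\vee h$, we get

$$U^2=\frac{\omega_k^2(Z_1)}{H\|\omega_k\|^2}\,\frac{\log n}n\le\frac{2k\log n}n\le2,\qquad\mathbb E[U^2]\le\frac{\log n}n.$$

Lemma A.1(i) therefore gives $\mathbb E[e^U]\le1+\mathbb E[U]+\mathbb E[U^2]\le e^{\mathbb E[U]+\mathbb E[U^2]}$. By Proposition 2.1 and the independence of the $Z_i$'s,

$$\mathbb E\big[n^{\pm\xi_k/s_k}\big]=\Big(\mathbb E\big[e^{U-\mathbb E[U]}\big]\Big)^n\le e^{n\mathbb E[U^2]}\le n.$$

Adding the two signs, we obtain $\mathbb E[n^{|\xi_k|/s_k}]\le2n$. Now define

$$R=\frac9{n^3}\sum_{k\in\mathcal M}s_k^2\,n^{|\xi_k|/s_k}.$$

Then $\mathbb E[R]\le9n^{-3}\cdot Hn\cdot2n=18H/n$. Finally, Lemma A.1(ii) with $x=\xi_k/s_k$ gives $\xi_k^2\le9s_k^2+R\le9V(k)/\kappa+R$. $\square$

## Appendix A.

**Lemma A.1.** *(i) If $|u|\le3/2$, then $e^u\le1+u+u^2$.*

*(ii) If $x\in\mathbb R$ and $n\ge2$, then $x^2\le9+9n^{|x|-3}$.*

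*Proof.* (i) Since $j!\ge2\cdot3^{j-2}$ for $j\ge2$, we have $\sum_{j\ge2}|u|^j/j!\le(u^2/2)\sum_{l\ge0}2^{-l}=u^2$.

(ii) We may assume $|x|\ge3$. Squaring $|x|/3\le e^{|x|/3-1}$ gives $x^2\le9(e^{2/3})^{|x|-3}$, and $e^{2/3}<2\le n$. $\square$

## References

Statement and section numbers of the articles cited refer to their preprint versions.

Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions*. Dover, New York.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Brenner Miguel, S., Comte, F., and Johannes, J. (2021). Linear functional estimation under multiplicative measurement errors. arXiv:2111.14920.

Breunig, C. and Johannes, J. (2016). Adaptive estimation of functionals in nonparametric instrumental regression. *Econometric Theory*, 32. arXiv:1109.0961.

Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli*, 15(1):69–98.

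Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 39(3):1608–1632.

Johannes, J. and Schenk, R. (2012). Adaptive estimation of linear functionals in functional linear models. *Math. Methods Statist.*, 21. arXiv:1112.2855.

Johannes, J. and Siebel, M. (2026). Linear functional estimation under multiplicative measurement error with unknown error distribution. arXiv:2611.12516.

Lacour, C. and Massart, P. (2016). Minimal penalty for Goldenshluger-Lepski method. *Stochastic Process. Appl.*, 126. arXiv:1503.00946.

Laurent, B., Ludeña, C., and Prieur, C. (2008). Adaptive estimation of linear functionals by model selection. *Electron. J. Stat.*, 2:993–1020.

Mabon, G. (2014). Adaptive deconvolution on the nonnegative real line. Preprint MAP5 2014-33.

Mabon, G. (2016). Adaptive deconvolution of linear functionals on the nonnegative real line. *J. Statist. Plann. Inference*, 178:1–23. Preprint hal-01195711.

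Mitchell, C. and van de Geer, S. (2008). Optimal oracle inequalities for model selection. arXiv:0806.4140.

Pensky, M. (2017). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Ann. Statist.*, 45(4):1516–1541.
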